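# Approximate Equilibria in Selfish Load Balancing without the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Subject:** Distributed Algorithms

**Abstract.** We study $m$ selfish tasks that migrate concurrently along the edges of a connected network of $n$ processors. Adolphs and Berenbrink bound the time to reach an $\varepsilon$-approximate Nash equilibrium in terms of the spectral gap, provided that $m$ is large. Since an equilibrium only compares neighbors, we ask whether either ingredient is needed.

Neither is. For fixed $\varepsilon$, bounded degree, uniform tasks and bounded integer speeds, their protocol needs $O(n\min\{\ln(1+m/n),\sqrt n\})$ expected rounds, for every $m$. We prove a matching lower bound when $\varepsilon\le1/16$ and $m$ exceeds a fixed polynomial in $n$. The worst case is then $\Theta(n^{3/2})$, whereas the spectral bound can be of order $n^2\ln(m/n)$.

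More reluctant tasks do better. If they ignore small relative gains, then $O(n\ln n)$ expected rounds suffice for fixed $\varepsilon$, bounded degree, bounded real speeds and any number of tasks with weights in $(0,1]$. Every protocol needs $n-1$ rounds in the worst case.

## 1 Introduction

In a large network, load is usually balanced through local decisions. In the selfish version of this problem, each task inspects a neighboring processor and may move there if this lowers the load it experiences. The process has done its job once no task can gain much by moving.

Berenbrink, Hoefer and Sauerwald [5] and Adolphs and Berenbrink [2] establish this local condition through a global one. They show that all loads approach the average up to an additive error, and they assume enough tasks to make that error relatively small. The resulting bounds pay for balancing the whole network.

We ask how much earlier the tasks become content. To answer this, we replace the quadratic potentials of [2, 5] by a potential built from harmonic numbers. It responds to the ratio of neighboring loads, and it absorbs the randomness of concurrent moves even on nearly empty processors.

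### 1.1 Model and New Results

The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes and maximum degree $\Delta$. Processor $i$ has speed $s_i\in[1,s_{\max}]$, and $\mathcal S=\sum_i s_i$. The $m$ tasks have weights in $(0,1]$ and total weight $W$. They are *uniform* if all weights are $1$. With $W_i$ the weight on processor $i$, put
$$\ell_i=\frac{W_i}{s_i},\qquad y_i=\frac{W_i+1}{s_i}.$$
Thus $\ell_i$ is the load of $i$, and $y_i$ is its load after one more unit task arrives.

Let $0<\varepsilon<1$. Following [2], a state is an *$\varepsilon$-approximate Nash equilibrium* ($\varepsilon$-NE) if
$$(1-\varepsilon)\ell_i\le y_j\quad\text{for all ordered pairs of neighbors }(i,j).$$
For weighted tasks, this judges each move as a task of weight $1$ would. Let $X^t$ be the state after $t$ rounds. Let $T_\varepsilon$ be the first $t$ for which $X^t$ is an $\varepsilon$-NE, and $B_\varepsilon$ the total number of $t\ge0$ for which it is not. Then $T_\varepsilon\le B_\varepsilon$.

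For an edge $ij$, define
$$d_{ij}=\max\{\deg(i),\deg(j)\},\qquad \rho_{ij}=d_{ij}\Big(\frac1{s_i}+\frac1{s_j}\Big)\le2\Delta .$$
Let $R$ be the largest effective resistance between two nodes when edge $ij$ has resistance $\rho_{ij}$. We always have $R\le12n$ (Section 2).

#### 1.1.1 Uniform Tasks on Machines with Speeds

Algorithm 1 in Section 3 is the protocol of [2, 5]. It has a damping parameter $\alpha$.

**Theorem 1.1.** *Let the tasks be uniform, let all speeds be integer multiples of some $g\in(0,1]$, and let $\alpha\ge1+s_{\max}/g$. For every $m$ and every initial state, Algorithm 1 satisfies both*
$$\mathbf E[B_\varepsilon]=O\Big(\frac{\alpha\Delta\mathcal S}{\varepsilon^2}\ln\Big(1+\frac{s_{\max}m}{\mathcal S}\Big)\Big)$$
*and*
$$\mathbf E[B_\varepsilon]=O\Big(\frac{\alpha\mathcal S\sqrt{\Delta R}}{\varepsilon}+\frac{\alpha\Delta\mathcal S}{\varepsilon^2}\ln(\alpha ns_{\max})\Big).$$

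The hypothesis covers the choice $\alpha=4s_{\max}/g$ made in [2] for exact equilibria, and in particular $\alpha=4s_{\max}$ for integer speeds.

**Theorem 1.2.** *Let $\varepsilon\le1/16$ and $\alpha\ge2$. Let $n$, $m$, $\Delta\ge3$ and $s\ge1$ be integers with*
$$\Delta\ln^2(n/\varepsilon)\le\varepsilon n,\qquad m\ge(\alpha sn/\varepsilon)^{24}.$$
*There are a tree with $n$ nodes, maximum degree $\Delta$ and speeds in $\{1,s\}$, and an initial state of $m$ uniform tasks, for which Algorithm 1 has*
$$T_\varepsilon=\Omega\Big(\frac{\alpha\Delta ns}{\varepsilon}\min\Big\{\ln m,\sqrt{\frac{\varepsilon n}{\Delta}}\Big\}\Big)$$
*with probability at least $7/8$.*

Fix $\varepsilon\le1/16$, and consider integer speeds with $s_{\max}=s$ and $\alpha=4s$. Suppose that the hypotheses of Theorem 1.2 hold and that $\Delta\ln^2(ns)\le n$. The two theorems then determine the worst-case expected time:
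$$\Theta\big(s^2\,n\Delta\,\min\{\ln m,\sqrt{n/\Delta}\}\big).$$
The bounds do not match in their dependence on $\varepsilon$.

#### 1.1.2 Weighted Tasks on Machines with Speeds

In Algorithm 2 (Section 4), a task discounts its current load by the factor $1-\varepsilon/2$ before making a comparison. The protocol uses no global parameter other than $\varepsilon$.

**Theorem 1.3.** *For arbitrary real speeds in $[1,s_{\max}]$, arbitrary weights in $(0,1]$ and every initial state, Algorithm 2 satisfies*
$$\mathbf E[T_\varepsilon]=O\Big(\frac{\Delta\mathcal S}{\varepsilon^2}\min\Big\{\ln\Big(1+\frac{s_{\max}W}{\mathcal S}\Big),\ \ln\frac{ns_{\max}}\varepsilon\Big\}\Big).$$

For fixed $\varepsilon$, $\Delta$ and $s_{\max}$, this is within a factor $O(\ln n)$ of the best worst-case time of any protocol (Observation 4.3).

**Table 1.** Upper bounds on $\mathbf E[T_\varepsilon]$ for uniform tasks, identical machines and fixed $\varepsilon$.

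| Graph | [2], for $m=\Omega(n^3)$ | Algorithm 1, every $m$ | Algorithm 2, every $m$ |
|---|---|---|---|
| Bounded degree, including ring and path | $n^2\ln(m/n)$ | $n\min\{\ln(1+m/n),\sqrt n\}$ | $n\ln n$ |
| Square mesh, torus | $n\ln(m/n)$ | $n\ln n$ | $n\ln n$ |
| Arbitrary | $n^3\ln(m/n)$ | $n^2\ln n$ | $n^2\ln n$ |

The second row uses $R=O(\ln n)$ [6]. For smaller $m$, the guarantee in [2] comes from reaching an exact equilibrium, which adds $n^3$, $n^2$ and $n^5$ to the three rows. On well-connected graphs such as hypercubes, the spectral bound remains the better one when $m$ is large.

**Outline.** Section 2 introduces the potential. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. The lemmas are proved in the appendix.

### 1.2 Related Work

The closest results are in [2, 5]. The protocol comes from [5], which extends work on complete graphs [4]. For $\alpha=4s_{\max}$, the improved analysis in [2] reaches an $\varepsilon$-NE in $O(s_{\max}^2(\Delta/\lambda_2)\ln(m/n))$ expected rounds, where $\lambda_2$ is the second smallest Laplacian eigenvalue. It allows real speeds and requires $m=\Omega(s_{\max}\mathcal Sn^2/\varepsilon)$. Stopping that argument early removes the dependence on $m$, but the factor $1/\lambda_2$ remains.

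Restricting players to relative improvements is a known idea. Chien and Sinclair [7] analyze it for sequential moves in symmetric congestion games, with bounds polynomial in the number of players. Ackermann et al. [1] obtain fast concurrent convergence for a notion of equilibrium that lets a fraction of the players remain unsatisfied.

Feuilloley, Hirvonen and Suomela [8] separate local from global balance in the additive setting. They seek neighboring loads that differ by at most one, using general distributed algorithms whose time depends on the maximum load. They also use a tree behind a single edge as a bottleneck. The barrier in our Lemma 4.2 is a multiplicative relative of their cones.

For uniform tasks, our potential is Rosenthal's [11] for the payoffs $s_i/W_i$. The differential inequality behind Lemma 3.2 follows Nash's idea of studying the average logarithm of a solution to the heat equation [9]. Pointwise gradient estimates on graphs, such as [3], use curvature assumptions, which we do not make. Our lower bound compares the protocol with continuous diffusion, in the manner of [10].

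## 2 Notation and Preliminaries

A protocol assigns an expected flow $f_{ij}(x)\ge0$ to each state $x$ and each ordered pair of neighbors. Every task on $i$ independently picks a uniformly random neighbor $j$ and moves there with probability $\deg(i)f_{ij}/W_i$. Our two protocols use
$$f_{ij}=\frac{\ell_i-\ell_j}{\alpha\rho_{ij}}\,\mathbf 1[\ell_i>y_j]\quad\text{(Algorithm 1)},\qquad
f_{ij}=\frac{((1-\varepsilon/2)\ell_i-y_j)_+}{2\rho_{ij}}\quad\text{(Algorithm 2)}.$$
We always have $\alpha\ge2$, and we set $\alpha=2$ for Algorithm 2. In both cases $f_{ij}\le W_i/(2d_{ij})$, so each task stays with probability at least $1/2$.

Every node is adjacent to at most three nodes of a shortest path. The degrees along such a path therefore sum to at most $3n$, and its resistance is at most $12n$. Hence $R\le12n$.

**Definition 2.1.** For real $a>-1$, let $H(a)=\sum_{k\ge1}\big(\frac1k-\frac1{k+a}\big)$. The *harmonic potential* and its expected gain are
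$$\Gamma(x)=\sum_i s_iH(W_i),\qquad \operatorname{gain}(x)=\mathbf E[\Gamma(X^{t+1})\mid X^t=x]-\Gamma(x).$$

**Lemma 2.2.** *Let $a\ge0$, and let $Y=\sum_kw_kZ_k$ be a finite sum with $w_k\in(0,1]$ and independent Bernoulli variables $Z_k$.*

1. $\ln(1+a)\le H(a)\le\min\{1+\ln(1+a),\,2\ln(1+a)\}$.
2. $\mathbf E[H(a+Y)]-H(a)\ge\ln\big(1+\mathbf E[Y]/(1+a)\big)$.
3. *If every $Z_k$ has mean $1-q>0$, then $\mathbf E[H(Y)]-H(\sum_kw_k)\ge\ln(1-q)$.*

Parts 2 and 3 have no variance term. This is why no lower bound on the loads is needed.

**Definition 2.3.** The flows are *safe* if $f_{ij}\le(\ell_i-y_j)_+/\rho_{ij}$ for all pairs. When $f_{ij}>0$, write $z_{ij}=\ln(\ell_i/y_j)$.

**Lemma 2.4.** *For safe flows,*
$$\operatorname{gain}(x)\ge\sum_{(i,j):\,f_{ij}>0}\frac{f_{ij}z_{ij}}{2\ell_i}\ge0 .$$

Suppose that the flows are safe and that the gain is at least $c$ in every state that is not an $\varepsilon$-NE. Telescoping gives
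$$\mathbf E\big[\#\{t\ge t_0: X^t\text{ is not an }\varepsilon\text{-NE}\}\big]\le\frac{\max_x\Gamma(x)-\mathbf E[\Gamma(X^{t_0})]}{c}.\tag{1}$$
To estimate the numerator, let $\bar y=(W+n)/\mathcal S$ and define the *deficit*
$$F(x)=\sum_is_i\big(1+\ln(s_i\bar y)\big)-\Gamma(x).$$

**Lemma 2.5.** *Every state satisfies*
$$0\le\Gamma\le2\mathcal S\ln\Big(1+\frac{s_{\max}W}{\mathcal S}\Big),\qquad 0\le \frac F{\mathcal S}\le1+\ln\frac{\max_iy_i}{\min_iy_i}.$$

In particular, the numerator in (1) is at most $\mathbf E[F(X^{t_0})]$. After $n$ rounds, this has a bound that does not involve the number of tasks.

**Lemma 2.6.** *Let $A=\ln(4e\alpha\Delta s_{\max})$. For either algorithm and every initial state, $\mathbf E[F(X^n)]\le(n+1)A\mathcal S$.*

## 3 Uniform Tasks on Machines with Speeds

> **Algorithm 1** [2, 5]. In each round, every task acts in parallel. A task on $i$ picks a uniformly random neighbor $j$. If $\ell_i>y_j$, it moves to $j$ with probability
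> $$\frac{\deg(i)}{d_{ij}}\cdot\frac{\ell_i-\ell_j}{\alpha\,(1/s_i+1/s_j)\,W_i}.$$

### 3.1 Convergence Towards an Approximate Nash Equilibrium

Assume the hypotheses of Theorem 1.1. An edge $e$ carries flow in at most one direction. Put $z_e=z_{ij}$ if it carries flow from $i$ to $j$, and $z_e=0$ if it carries none.

**Lemma 3.1.** *The flows are safe, and*
$$\operatorname{gain}(x)\ge\frac1{2\alpha}\sum_{e\in E}\frac{z_e(1-e^{-z_e})}{\rho_e}.$$
*If $x$ is not an $\varepsilon$-NE, then $\operatorname{gain}(x)\ge\varepsilon^2/(4\alpha\Delta)$.*

A large deficit forces a large ratio between two loads, and hence a larger gain.

**Lemma 3.2.** *Let $\Lambda=3+\ln(ns_{\max})$. For every $0<\kappa\le1/(4\Delta)$,*
$$\operatorname{gain}(x)\ge\frac\kappa{2\alpha}\Big(\frac{F(x)}{\mathcal S}-\Lambda-2\kappa R\Big).$$

**Proof of Theorem 1.1.** The first bound follows from (1) with $t_0=0$ and Lemmas 2.5 and 3.1.

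For the second, put $D_t=\mathbf E[F(X^t)]/\mathcal S-\Lambda$. Lemma 3.2 gives
$$D_{t+1}-2\kappa R\le\Big(1-\frac{\kappa}{2\alpha\mathcal S}\Big)(D_t-2\kappa R).\tag{2}$$
We apply (2) in stages, using $\kappa_k=2^{-k}/(4\Delta)$ in stage $k$. We claim that stage $k$ ends with $D\le1+4\kappa_kR$.

Stage $0$ ends at time $n+\lceil8\alpha\Delta\mathcal S\ln((n+1)A)\rceil$, and the claim follows from Lemma 2.6 and (2). Stage $k\ge1$ lasts $\lceil4\alpha\mathcal S/\kappa_k\rceil$ rounds. It begins with $D\le1+8\kappa_kR$, so it ends with
$$D\le2\kappa_kR+e^{-2}(1+6\kappa_kR)\le1+4\kappa_kR.$$

Let $t_0$ be the end of the first stage with $\kappa_k\le\varepsilon/\sqrt{\Delta R}$. Summing the geometric series of stage lengths gives
$$t_0=O\big(\alpha\Delta\mathcal S\ln(\alpha ns_{\max})+\alpha\mathcal S\sqrt{\Delta R}/\varepsilon\big).$$
By (1),
$$\mathbf E[B_\varepsilon]\le t_0+\frac{4\alpha\Delta\mathcal S}{\varepsilon^2}\Big(\Lambda+1+4\varepsilon\sqrt{R/\Delta}\Big),$$
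which is the second bound. ∎

### 3.2 A Matching Lower Bound

The intuition is as follows. At time $t\ll n^2$, diffusing load at distance $n$ from its source grows at a relative rate of about $n^2/t^2$. Suppose that $\Theta(n)$ processors are fed through a single edge at that point. The relative load difference across this edge is then about $n^3/t^2$, which stays large until $t\approx n^{3/2}$.

Assume the hypotheses of Theorem 1.2. They imply $n\ge1000$ and $\Delta\le n/100$.

**Definition 3.3.** Take a complete binary tree with root $o$ and $n_0$ nodes, where $n/9\le n_0\le n/4$. Join $o$ to node $0$ of a path $0,1,2,\dots$, and attach $\Delta-2$ leaves to node $0$. The path uses all remaining nodes, so it extends beyond index $n/2$. The binary tree and the odd path nodes have speed $s$. All other nodes have speed $1$.

Put $c_{ij}=1/(\alpha\rho_{ij})$. The edges $\{0,o\}$ and $\{0,1\}$ have the value
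$$c_0=\frac1{\alpha\Delta(1+1/s)}.$$
The other path edges have the value $c_1=\Delta c_0/2$. The edges of the binary tree have the value $s/(6\alpha)\ge c_0$. Let $P$ be the stochastic matrix with $P_{ij}=c_{ij}/s_i$ on edges and the remaining mass on the diagonal.

Set
$$\gamma=\frac{4\varepsilon c_0}{sn_0},\qquad \beta=\sqrt{\frac{\gamma s}{c_1}}=\sqrt{\frac{8\varepsilon}{n_0\Delta}}\le\frac1{16},\qquad K=\min\Big\{\frac{\ln m}8,\frac{\beta n}2\Big\}.$$
Since $\beta n/2\ge\sqrt{8\varepsilon n/\Delta}$, we have $K\ge2.8\ln(n/\varepsilon)$. Let $k$ be the largest odd integer with $\beta k\le K$. Then
$$k\le n/2,\qquad \beta k\ge\max\{K/2,\ 2\ln(n/\varepsilon)\}.\tag{3}$$

Let $\tau$ be the time at which the chain $P$ hits path node $k$. For $\mu>0$, define
$$\varphi_\mu(v)=\mathbf E_v[(1+\mu)^{-\tau}],\qquad \psi=\varphi_\gamma/\varphi_\gamma(0).$$
The initial loads will be proportional to $\psi$, up to rounding.

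**Lemma 3.4.** *The following hold.*

1. $\psi(o)\le1-8\varepsilon/3$.
2. $\max_v\psi(v)=\psi(k)\le2e^{2\beta k}/\beta$.
3. $\varphi_{256\gamma}(0)\le e^{-4\beta k}/(2\beta)$.

**Lemma 3.5.** *Let $t_*=\beta k/(256\gamma)$. Every integer $0\le t\le t_*$ satisfies $(1-\varepsilon)(P^t\psi)(0)-(P^t\psi)(o)\ge\varepsilon$.*

**Lemma 3.6.** *Let $u$ be a vector with $\|\ell(X^0)-u\|_\infty\le1$. With probability at least $7/8$, we have $|\ell_v(X^t)-(P^tu)(v)|\le6t_*\sqrt m$ for all $t\le t_*$ and both $v\in\{0,o\}$.*

**Proof of Theorem 1.2.** Let $M=m/\sum_vs_v\psi(v)$. Round the numbers $Ms_v\psi(v)$ up or down to integers with sum $m$, and use them as the initial state. Apply Lemma 3.6 with $u=M\psi$, together with Lemma 3.5. With probability at least $7/8$,
$$(1-\varepsilon)\ell_0(X^t)-\ell_o(X^t)\ge\varepsilon M-12t_*\sqrt m\quad\text{for all }t\le t_*.\tag{4}$$

Lemma 3.4 and $\beta k\le(\ln m)/8$ give $M\ge\beta m^{3/4}/(2ns)$. From $1/\gamma\le\alpha sn^2/\varepsilon$ we get $t_*\le\beta\alpha sn^3/(512\varepsilon)$. Hence
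$$\frac{\varepsilon M}{t_*\sqrt m}\ge\frac{256\,\varepsilon^2m^{1/4}}{\alpha s^2n^4}\ge256 .$$
Moreover, $1/\gamma\ge\alpha\Delta sn/(36\varepsilon)$, so (3) gives $t_*\ge1$ and $t_*=\Omega(\alpha\Delta snK/\varepsilon)$. The right side of (4) therefore exceeds $1$. The pair $(0,o)$ violates the equilibrium condition at every time $t\le t_*$. ∎

## 4 Weighted Tasks

In the lower bound, small relative differences along the path keep feeding the bottleneck. The next protocol sends no flow over such edges.

> **Algorithm 2.** In each round, every task acts in parallel. A task on $i$ picks a uniformly random neighbor $j$. If $(1-\varepsilon/2)\ell_i>y_j$, it moves to $j$ with probability
> $$\frac{\deg(i)}{d_{ij}}\cdot\frac{(1-\varepsilon/2)\ell_i-y_j}{2\,(1/s_i+1/s_j)\,W_i}.$$

### 4.1 Convergence Towards an Approximate Nash Equilibrium

These flows are safe for all weights and speeds. Put $\eta=\varepsilon/2$. Let $\xi_{ij}=\ln((1-\eta)\ell_i/y_j)$ if $f_{ij}>0$, and $\xi_{ij}=0$ otherwise. The *total excess* is $\Xi(x)=\sum_{(i,j)}\xi_{ij}$.

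The total excess bounds the immediate gain from below and the future gain from above.

**Lemma 4.1.** *We have $\operatorname{gain}(x)\ge\varepsilon\,\Xi(x)/(32\Delta)$. If $x$ is not an $\varepsilon$-NE, then $\Xi(x)>\varepsilon/2$.*

**Lemma 4.2.** *Let $N\ge1$ and $L_N=\ln(20nN^2s_{\max})$. For $0\le t\le N$,*
$$\mathbf E[\Gamma(X^t)\mid X^0=x]-\Gamma(x)\le\mathcal S\,(\Xi(x)+L_N).$$

**Proof of Theorem 1.3.** The first term of the minimum follows from (1) and Lemmas 2.5 and 4.1.

For the second, let $Q=32\Delta\mathcal S/\varepsilon$, $L=\ln(ns_{\max}/\varepsilon)$ and $N=\lceil CQL/\varepsilon\rceil$, where $C$ is a large constant. Then $L_N=O(L+\ln C)$. For $t\le N$, put
$$D_t=\frac{\mathbf E[\Gamma(X^N)]-\mathbf E[\Gamma(X^t)]}{\mathcal S}.$$
For $t<N$, the two lemmas and the Markov property give
$$D_t-D_{t+1}\ge\frac{\mathbf E[\Xi(X^t)]}Q\ge\frac{D_t-L_N}Q.\tag{5}$$
Lemma 2.6 gives $D_n\le(n+1)A$. By (5), $D_{t_1}\le L_N+1$ at time
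$$t_1=n+\lceil Q\ln((n+1)A)\rceil=O(QL).$$
For large $C$ we have $t_1\le N/2$. Summing the first inequality in (5) yields
$$\sum_{t=t_1}^{N-1}\mathbf E[\Xi(X^t)]\le Q(L_N+1).$$
If $T_\varepsilon\ge N$, then $\Xi(X^t)>\varepsilon/2$ at all these times. Hence, for large $C$,
$$\Pr[T_\varepsilon\ge N]\le\frac{4Q(L_N+1)}{\varepsilon N}\le\frac{4(L_N+1)}{CL}\le\frac12 .$$
This holds from every initial state, so $\mathbf E[T_\varepsilon]\le2N$. ∎

**Observation 4.3.** *On a path of identical machines with $m>n^2(1-\varepsilon)^{-n}$ uniform tasks, all starting at one end, every protocol that moves tasks at most one edge per round has $T_\varepsilon\ge n-1$.*

*Proof.* The far end is empty before round $n-1$. In an $\varepsilon$-NE, induction shows that a node at distance $k$ from an empty node has load at most $k(1-\varepsilon)^{-k}$. These bounds sum to less than $m$. ∎

## A Proofs from Section 2

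**Proof of Lemma 2.2.** The derivative $H'(a)=\sum_{k\ge1}(k+a)^{-2}$ lies between $\frac1{1+a}$ and $\frac1{1+a}+\frac1{(1+a)^2}$. Integrating from $H(0)=0$ gives part 1, since $\frac a{1+a}\le\min\{1,\ln(1+a)\}$.

The function $H$ is concave on $(-1,\infty)$, and $H(a+1)-H(a)=1/(a+1)$. Comparing slopes of chords gives, for $w\in(0,1]$,
$$H(a+w)-H(a)\ge\frac w{a+1}\quad(a\ge0),\qquad H(a)-H(a-w)\le\frac wa\quad(a\ge w).\tag{6}$$

For part 2, let $p_k=\mathbf E[Z_k]$ and $\mu=\mathbf E[Y]$. Let $Y_t$ be the sum with means $tp_k$, and let $Y_t^{k}$ omit its $k$th term. By (6) and Jensen's inequality,
$$\frac d{dt}\mathbf E[H(a+Y_t)]=\sum_kp_k\,\mathbf E\big[H(a+Y_t^k+w_k)-H(a+Y_t^k)\big]\ge\frac\mu{1+a+t\mu}.$$
Integrate over $t\in[0,1]$.

For part 3, let $Y_t$ instead be the sum with all means equal to $t$. Then
$$\frac d{dt}\mathbf E[H(Y_t)]=\frac1t\,\mathbf E\Big[\sum_{k:Z_k=1}\big(H(Y_t)-H(Y_t-w_k)\big)\Big]\le\frac1t$$
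by (6). Integrate over $t\in[1-q,1]$. ∎

**Proof of Lemma 2.4.** Primes denote values after the round. Write $W_i'=Y+Y^{\rm in}$, where $Y\le W_i$ is the weight that stays and $Y^{\rm in}$ is the weight that arrives. By concavity,
$$H(W_i')-H(W_i)\ge\big(H(Y)-H(W_i)\big)+\big(H(W_i+Y^{\rm in})-H(W_i)\big).$$
Safety gives $d_{ij}f_{ij}<W_i$ whenever $f_{ij}>0$. Also $\sum_j1/d_{ij}\le1$, where $j$ runs over the neighbors of $i$. Lemma 2.2, followed by concavity of the logarithm, gives
$$\begin{aligned}\mathbf E[H(W_i')]-H(W_i)&\ge\ln\Big(1-\sum_j\frac{f_{ij}}{W_i}\Big)+\ln\Big(1+\sum_j\frac{f_{ji}}{W_i+1}\Big)\\&\ge\sum_j\frac1{d_{ij}}\Big[\ln\Big(1-\frac{d_{ij}f_{ij}}{W_i}\Big)+\ln\Big(1+\frac{d_{ij}f_{ji}}{W_i+1}\Big)\Big].\end{aligned}$$
The outflow terms are read as zero if $W_i=0$.

Multiply by $s_i$, sum over $i$, and collect the two terms belonging to a pair with $f_{ij}>0$. Put $a=\ell_i$, $b=y_j$, $r=1/s_i+1/s_j$ and $u=d_{ij}f_{ij}$. Safety says that $u\le(a-b)/r$. The pair contributes
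$$\frac1{d_{ij}}\int_0^u\Big(\frac1{b+t/s_j}-\frac1{a-t/s_i}\Big)dt\ \ge\ \frac1{d_{ij}}\int_0^u\frac{a-b-rt}{a(b+rt)}\,dt .$$
The last integrand is decreasing. Its mean on $[0,u]$ is therefore at least its mean on $[0,(a-b)/r]$, which is
$$\frac{a\ln(a/b)-(a-b)}{a(a-b)}\ge\frac{\ln(a/b)}{2a}.$$
Here we used $a-b\le\frac{a+b}2\ln(a/b)$. The contribution is thus at least $f_{ij}z_{ij}/(2\ell_i)$. ∎

**Proof of Lemma 2.5.** We have $0\le H(W_i)\le2\ln(1+s_{\max}\ell_i)$. Jensen's inequality with weights $s_i/\mathcal S$ gives the bound on $\Gamma$.

Next, $\ln(s_iy_i)\le H(W_i)\le1+\ln(s_iy_i)$, so
$$\sum_is_i\ln\frac{\bar y}{y_i}\le F\le\mathcal S+\sum_is_i\ln\frac{\bar y}{y_i}.$$
The number $\bar y$ is the mean of the $y_i$ with weights $s_i/\mathcal S$. Hence the left side is nonnegative by Jensen's inequality, and $\bar y\le\max_iy_i$ gives the upper bound. ∎

**Proof of Lemma 2.6.** For neighbors $i,j$, both algorithms satisfy $f_{ij}\ge(\ell_i/2-\ell_j-1)/(2\alpha\Delta)$. Since $\mathbf E[W_j']\ge\ell_j/2+f_{ij}$, it follows that
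$$1+\ell_i\le4\alpha\Delta\,(1+\mathbf E[W_j']).$$
This also holds for $j=i$. Lemma 2.2(2) with $a=0$, followed by Lemma 2.2(1), gives
$$\mathbf E[H(W_j')]\ge\ln(1+\ell_i)-\ln(4\alpha\Delta)\ge H(W_i)-A .$$

Some node initially holds weight at least $W/n$. From there, every node $v$ can be reached in exactly $n$ steps if waiting is allowed. Iterating the inequality along such a walk gives
$$\mathbf E[H(W_v(X^n))]\ge\ln(1+W/n)-nA.$$
Finally, $1+\ln(s_v\bar y)\le A+\ln(1+W/n)$. Subtract, multiply by $s_v$ and sum over $v$. ∎

## B Proofs from Section 3

### B.1 Proofs from Section 3.1

**Proof of Lemma 3.1.** Suppose that $\ell_i>y_j$. As observed in [2], the number $W_is_j-(W_j+1)s_i$ is then a positive multiple of $g$. Hence
$$\ell_i-\ell_j\ge\frac{1+g/s_i}{s_j}\ge\frac{\alpha}{(\alpha-1)s_j}.$$
This is equivalent to $(\ell_i-\ell_j)/\alpha\le\ell_i-y_j$, so the flows are safe.

We also have $f_{ij}/\ell_i\ge(1-e^{-z_{ij}})/(\alpha\rho_{ij})$, and Lemma 2.4 gives the displayed bound. A pair with $(1-\varepsilon)\ell_i>y_j$ has $z_{ij}\ge1-e^{-z_{ij}}>\varepsilon$, which gives the last claim. ∎

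**Proof of Lemma 3.2.** Put $h_i=\ln(\ell_i+n)$. Since $y_i\le\ell_i+n\le ns_{\max}y_i$, Lemma 2.5 gives
$$F/\mathcal S\le\Lambda-2+\max_ih_i-\min_ih_i .$$
If $h$ is constant, the claim follows from $\operatorname{gain}\ge0$. Assume that it is not.

Every edge $e=ij$ satisfies $|h_i-h_j|\le z_e+1/n$. Indeed, if $e$ carries no flow, then $|\ell_i-\ell_j|\le1$. If it carries flow from $i$ to $j$, then
$$h_i-h_j=\ln\frac{\ell_i+n}{y_j+n}+\ln\frac{y_j+n}{\ell_j+n}\le z_e+\frac1n .$$

Send a unit electrical current from a maximizer of $h$ to a minimizer, and let $I_e$ be its absolute value on $e$. The current is acyclic, so it is a convex combination of simple paths. Therefore $I_e\le1$ and $\sum_eI_e\le n$. Its energy is $\sum_e\rho_eI_e^2\le R$. Averaging over the paths gives
$$\sum_eI_ez_e\ge\max_ih_i-\min_ih_i-1\ge F/\mathcal S-\Lambda .$$

For $z\ge0$ and $0\le\sigma\le1/2$, we have $z(1-e^{-z})\ge\sigma z-2\sigma^2$. This is clear if $1-e^{-z}\ge\sigma$. Otherwise $z<-\ln(1-\sigma)\le2\sigma$, and the right side is negative. Apply the inequality to each term of Lemma 3.1 with $\sigma=\kappa\rho_eI_e\le1/2$. We obtain
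$$\operatorname{gain}(x)\ge\frac1{2\alpha}\Big(\kappa\sum_eI_ez_e-2\kappa^2R\Big),$$
and the lemma follows. ∎

### B.2 Proofs from Section 3.2

For $v\ne k$, conditioning on the first step gives $(P\varphi_\mu)(v)=(1+\mu)\varphi_\mu(v)$. Equivalently,
$$\sum_jc_{vj}\big(\varphi_\mu(j)-\varphi_\mu(v)\big)=\mu s_v\varphi_\mu(v).\tag{7}$$
Root the network at $k$. If $v$ has parent $p$ and subtree $V_v$, then summing (7) over $V_v$ gives
$$c_{pv}\big(\varphi_\mu(p)-\varphi_\mu(v)\big)=\mu\sum_{j\in V_v}s_j\varphi_\mu(j).\tag{8}$$
In particular, $\varphi_\mu$ increases towards $k$, where it equals $1$.

**Proof of Lemma 3.4.** (1) Let $\delta=1-\psi(o)$. By (8) and symmetry, $\psi$ drops by at most $2^{-j}\delta$ along an edge entering depth $j\ge1$ of the binary tree. Hence $\psi\ge1-2\delta$ on that tree. Applying (8) to the edge $\{0,o\}$ gives $\delta\ge4\varepsilon(1-2\delta)$. Thus $\delta\ge4\varepsilon/(1+8\varepsilon)\ge8\varepsilon/3$.

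(2) The subtree $V_0$ has total speed at most $2sn_0$, and $\psi\le1$ on it. By (8), $\psi(1)\le1+8\varepsilon\le2$ and
$$\psi(2)-\psi(1)\le4\gamma sn_0/c_1\le1.$$
Put $b_j=\psi(j+1)-\psi(j)$ and $q_j=\beta\psi(j)+b_j$. For $1\le j\le k-2$, equation (7) gives $b_{j+1}\le b_j+\beta^2\psi(j+1)$. Therefore
$$q_{j+1}\le(\beta+\beta^2)(\psi(j)+b_j)+b_j\le(1+2\beta)q_j .$$
Since $q_1\le2$, we get $\psi(k)\le q_{k-1}/\beta\le2e^{2\beta k}/\beta$.

(3) Write $\varphi=\varphi_{256\gamma}$ and $\omega=16\beta\le1$. By (7), the second difference of $\varphi$ at a path node $v$ with $2\le v<k$ is nonnegative. For odd $v$, it equals $\omega^2\varphi(v)$.

Let $J=(k-1)/2$ and $a_j=\varphi(2j+1)$. Adding three consecutive second differences with weights $1,2,1$ gives
$$a_{j+1}-2a_j+a_{j-1}\ge2\omega^2a_j\qquad(1\le j<J).$$
The numbers $p_j=\omega a_j+a_j-a_{j-1}$ therefore satisfy
$$p_{j+1}=\omega a_j+(1+\omega)(a_{j+1}-a_j)\ge(1+\omega)p_j .$$
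We have $p_1\ge\omega\varphi(0)$, $p_J\le2$ and $\ln(1+\omega)\ge\omega/2$. Hence
$$\varphi(0)\le\frac2\omega e^{-\omega(k-3)/4}=\frac{e^{12\beta}}{8\beta}e^{-4\beta k}\le\frac{e^{-4\beta k}}{2\beta}.\qquad∎$$

**Proof of Lemma 3.5.** The inequality $P\psi\le(1+\gamma)\psi$ holds at every node, including the maximizer $k$. Thus
$$(P^t\psi)(o)\le(1+\gamma)^t(1-8\varepsilon/3).$$
By the Markov property,
$$(P^t\varphi_\gamma)(0)\ge(1+\gamma)^t\,\mathbf E_0\big[(1+\gamma)^{-\tau};\ \tau>t\big]\ge(1+\gamma)^t\big(\varphi_\gamma(0)-{\Pr}_0[\tau\le t]\big).$$
Markov's inequality gives $\Pr_0[\tau\le t]\le e^{256\gamma t}\varphi_{256\gamma}(0)$. Since $1/\varphi_\gamma(0)=\psi(k)$, Lemma 3.4 and (3) show that, for $t\le t_*$,
$$\frac{\Pr_0[\tau\le t]}{\varphi_\gamma(0)}\le\frac{e^{-\beta k}}{\beta^2}\le\frac{\varepsilon^2}{n^2}\cdot\frac{n_0\Delta}{8\varepsilon}\le\frac\varepsilon3 .$$
Hence $(P^t\psi)(0)\ge(1+\gamma)^t(1-\varepsilon/3)$. The claim follows from $(1-\varepsilon)(1-\varepsilon/3)-(1-8\varepsilon/3)\ge\varepsilon$. ∎

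**Proof of Lemma 3.6.** The net expected flow over an edge $ij$ equals $c_{ij}(\ell_i-\ell_j)$ unless the edge carries no flow. In that case $|\ell_i-\ell_j|\le1$. Hence
$$\ell(X^{t+1})=P\ell(X^t)+r_t+\zeta_{t+1},$$
where $\|r_t\|_\infty\le1$ and the vectors $\zeta_t$ are martingale differences.

Let $\pi$ be a probability vector. Given $X^t$, the variable $\pi\cdot\ell(X^{t+1})$ is a sum of $m$ independent variables in $[0,1]$, one for each task. So $\pi\cdot\zeta_{t+1}$ has conditional variance at most $m$.

Unrolling the recursion writes $\ell_v(X^t)-(P^tu)(v)$ as a term of absolute value at most $1+t$ plus a centered term of variance at most $tm$. By Chebyshev's inequality, the latter exceeds $4t_*\sqrt m$ in absolute value with probability at most $1/(16t_*)$. Take a union bound over the two nodes and $1\le t\le t_*$, and use $t_*\ge1$. ∎

## C Proofs from Section 4

**Proof of Lemma 4.1.** Consider a pair with $\xi=\xi_{ij}>0$. Then
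$$z_{ij}=\xi-\ln(1-\eta)\ge\eta(1+\xi),\qquad \frac{f_{ij}}{\ell_i}=\frac{(1-\eta)(1-e^{-\xi})}{2\rho_{ij}}\ge\frac{\xi}{8\Delta(1+\xi)}.$$
Its term in Lemma 2.4 is therefore at least $\eta\xi/(16\Delta)$. If $(1-\varepsilon)\ell_i>y_j$, then $\xi_{ij}>\ln\frac{1-\eta}{1-2\eta}\ge\eta$. ∎

**Proof of Lemma 4.2.** Define a barrier from the initial state $x$ by
$$U_i=nN^2+\max_j(1-\eta)^{\operatorname{dist}(i,j)}\ell_j(x).$$
Neighbors satisfy $(1-\eta)U_i\le U_j$. Let $M_t=\max_i\ell_i(X^t)/U_i$, so that $M_0\le1$.

Condition on $X^t$. Every flow into $j$ satisfies $f_{ij}\le(M_tU_j-\ell_j)/(2\rho_{ij})$, and $\sum_i1/(s_j\rho_{ij})\le1$. The next load of $j$ therefore has mean at most $M_tU_j$. It is a sum of independent variables in $[0,1]$, so its variance is also at most $M_tU_j$. Bounding the largest normalized deviation by the Euclidean norm gives
$$\mathbf E[M_{t+1}\mid X^t]\le M_t+\Big(\sum_j\frac{M_t}{U_j}\Big)^{1/2}\le M_t+\frac{\sqrt{M_t}}N\le M_t+\frac{1+M_t}{2N}.$$
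Thus $\mathbf E[1+M_t]\le2\sqrt e<4$ for $t\le N$, and $\mathbf E[\ell_i(X^t)]\le3U_i$.

It remains to compare the barrier with $x$. In that state, all neighbors satisfy $(1-\eta)\ell_p\le e^{\xi_{pq}}(\ell_q+1)$. Induction along a shortest path of length $k$ from $j$ to $i$ gives
$$(1-\eta)^k\ell_j(x)\le e^{\Xi(x)}(\ell_i(x)+k).$$
Hence $U_i\le2nN^2e^{\Xi(x)}(1+\ell_i(x))$, and
$$1+\mathbf E[W_i(X^t)]\le7nN^2s_{\max}\,e^{\Xi(x)}\,(1+W_i(x)).$$
Lemma 2.2(1), Jensen's inequality and $7e<20$ now give
$$\mathbf E[H(W_i(X^t))]\le H(W_i(x))+\Xi(x)+L_N .$$
Multiply by $s_i$ and sum over $i$. ∎
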